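# DISTRIBUTED RANKING WITH RANDOM FEATURES: MINIMAX RATES UNDER LIMITED COMMUNICATION FOR NOISELESS I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how far communication can reduce the misranking error of distributed ranking with $m$ random Fourier features. The labels are an unknown monotone function of a score in the feature span; they are noiseless, have $\mathcal O(\log N)$ bits, and are rarely tied. Each of $p$ processors holds $n$ i.i.d. examples, $N=np$, and together they send $B$ bits over any number of rounds. Broadcasts are free. Fix any input density bounded above and below on a cube of dimension at least two, and let the target range over an open set of scores with uniformly bounded densities. For large $N$ and $B\gtrsim p\log^2N$, the minimax error is
$$\tilde\Theta\Big(\frac1{N\min\{N,\,n+B\}}\Big),$$
with constants depending on the features, inputs and targets. For a suitable input distribution and $B\gtrsim(pm+m^3)\log^2N$, the error is $m$ times this rate, with constants independent of $m$. Up to logarithms, protocols that send fewer than $n$ bits therefore lose a factor $p$ against pooled learning. The lower bound holds even when the input distribution is known, and a polynomial-time protocol attains it.

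## 1 INTRODUCTION

Distributed learning usually aims to match the estimator that sees all the data while sending much less than the data. In kernel regression this is done by averaging local estimators and correcting the average with Newton–Raphson rounds (Lin et al., 2020). Similar results are available for pairwise ranking under the square loss (Chen et al., 2021; Guo et al., 2023). Ranking has an additional difficulty, because most pairs of examples are split between two processors.

Random features (Rahimi & Recht, 2007) shorten the messages by representing a score with $m$ coefficients. The paper *Distributed Least Square Ranking with Random Features* (Anonymous) uses them in two methods. In DRank-RF each processor sends $m$ numbers. In DRank-RF-C it sends $\mathcal O(mM)$ numbers over $M$ rounds, and the stated error bound decays geometrically in $M$. Both methods use only the pairs inside each processor. Their analysis concerns the RKHS norm, whereas their experiments report the fraction of misranked pairs. This leaves open whether some improved method with equally short messages can match the pooled misranking error.

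We show that none can, already for noiseless labels that a score in the feature span ranks perfectly. Our contributions, all in the model of Section 2, are the following. 1) We give a protocol that broadcasts $k$ examples and attains error $\tilde{\mathcal O}(m/(N\max\{n,k\}))$ under a regularity condition (Theorem 1). 2) We prove a lower bound for all interactive protocols and all output scores (Theorem 2). The input distribution is fixed and known, and the difficulty comes from the unknown rating scale. 3) For random Fourier features, we show that the bounds match in $N$, $n$ and $B$ for the input densities and targets described in the abstract, and also in $m$ for a suitable input distribution (Theorem 3).

Section 2 describes the model and Section 3 the protocol. Section 4 states the results, and Section 5 relates them to earlier work. The paper is theoretical, and the proofs are in the appendices.

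## 2 BACKGROUND

### 2.1 RANKING WITH RANDOM FEATURES

Let $\mathcal X=[0,1]^q$ and $m\ge2$. For a shift-invariant kernel with a spectral density, the random Fourier features are
$$\phi_m(\mathbf x)=\sqrt{2/m}\,\big(\cos(\boldsymbol\omega_i^T\mathbf x+b_i)\big)_{i=1}^m .$$
The $\boldsymbol\omega_i$ are drawn from that density and the $b_i$ uniformly from $[0,2\pi]$, all independently. The features are drawn once and are public. Write $f_{\mathbf g}=\mathbf g^T\phi_m$ and $\mathcal H_m=\{f_{\mathbf g}:\mathbf g\in\mathbb R^m\}$.

A *design* consists of an input distribution $\rho_{\mathcal X}$ and a set $G$ of unit vectors such that $f_{\mathbf g}(\mathbf x)$ has a density bounded by a common constant $A_G$ for all $\mathbf g\in G$. The class $\mathcal P_N$ consists of the laws $\rho$ of
$$\mathbf x\sim\rho_{\mathcal X},\qquad y=\sigma(f_{\mathbf g}(\mathbf x)),\qquad \mathbf g\in G,$$
where the *link* $\sigma:\mathbb R\to\{0,N^{-11},2N^{-11},\dots,1\}$ is nondecreasing and no label has probability above $N^{-2}$.

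For two independent examples, the misranking error of a measurable score $f$ is
$$\mathcal R(f)=\Pr\big[y\ne y',\ (y-y')(f(\mathbf x)-f(\mathbf x'))\le0\big].$$
Up to the factor $\Pr[y\ne y']\ge1-N^{-2}$, this is the population version of the test criterion of DRank-RF. For a score $f^*$ with a density, we also use
$$\operatorname{dis}(f,f^*)=\Pr\big[(f^*(\mathbf x)-f^*(\mathbf x'))(f(\mathbf x)-f(\mathbf x'))\le0\big].$$
Let $\operatorname{dis}_\infty(f,f^*)$ be the essential supremum over $\mathbf x$ of the same probability given $\mathbf x$. The design is *$\kappa$-regular*, with $\kappa\ge1$, if
$$\operatorname{dis}_\infty(f,f_{\mathbf g})\le\kappa\operatorname{dis}(f,f_{\mathbf g})\qquad\text{for all }f\in\mathcal H_m,\ \mathbf g\in G .$$
This says that the errors of a score are not concentrated on a few items. We verify it for the designs in Theorem 3.

### 2.2 DISTRIBUTED PROTOCOLS

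The i.i.d. sample $D$ of size $N=np$ is split into $D_1,\dots,D_p$, each of size $n$. In a *$B$-bit protocol*, the processors send at most $B$ bits in total, and everyone sees these bits. The past bits and public randomness determine who speaks next. Private randomness is allowed. The global processor outputs an arbitrary score $\hat f$ computed from the transcript, and its broadcasts are not charged. This is the usual blackboard model of distributed estimation (Zhang et al., 2013; Braverman et al., 2016).

Let $\varepsilon^*(B)$ be the infimum of those $\varepsilon$ for which some $B$-bit protocol satisfies $\Pr[\mathcal R(\hat f)\le\varepsilon]\ge0.99$ for every $\rho\in\mathcal P_N$.

## 3 PROPOSED ALGORITHM

Our protocol, DRank-RF-A, broadcasts $k$ examples, called *anchors*. It then fits a hard-margin ranking SVM (Herbrich et al., 2000) to the local pairs and the pairs formed by an anchor and a non-anchor. The fit uses the reweighting method of Clarkson (1995), distributed as in Assadi et al. (2019).

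Put $\gamma=1/(A_GN^3)$. Each input is rounded to a point $\tilde{\mathbf x}$ of a public grid, fine enough that $\|\phi_m(\tilde{\mathbf x})-\phi_m(\mathbf x)\|\le\gamma/8$. A pair with $y>y'$ gives the constraint
$$\mathbf g^T\big(\phi_m(\tilde{\mathbf x})-\phi_m(\tilde{\mathbf x}')\big)\ge1. \tag{1}$$

---

**Algorithm 1** Distributed ranking with random features and anchors (DRank-RF-A)

**Initialize**: Broadcast the first $k$ rounded examples. Processor $j$ owns the constraints for pairs inside $D_j$ and for pairs joining an anchor to one of its non-anchors. All constraints have weight 1.

**For** $M=\lceil48m\ln N\rceil$ rounds **do**

1. **Local processors**: Report the total weight owned.
2. **Global processor**: Draw $6m^2$ processor indices independently, in proportion to these totals.
3. **Local processors**: For each time selected, draw a constraint in proportion to its weight and send its two rounded examples.
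4. **Global processor**: Broadcast the minimum-norm $\mathbf g$ satisfying the sampled constraints. If there is none, output $0$ and stop.
5. **Local processors**: Report the total weight of the constraints that $\mathbf g$ violates.
6. **Global processor**: If none is violated, output $f_{\mathbf g}$ and stop. If the violated constraints carry at most a $1/(3m)$ fraction of the weight, have their weights doubled.

**End For**. Output $0$.

---

**Complexity Analysis** Let $w$ be the number of bits in a rounded example. Since $\phi_m$ is Lipschitz, $w\le Cq\log N$ with an absolute constant $C$ once $N$ is large enough in terms of $\phi_m$ and $A_G$. The total weight never exceeds $N^2e^{M/(3m)}=N^{\mathcal O(1)}$. The protocol therefore sends at most
$$kw+\mathcal O\big(m^3w\log N+pm\log^2N\big) \tag{2}$$
bits. In each round, a local processor scans at most $n(n+k)$ constraints, and the global processor solves a quadratic program with $m$ variables and $6m^2$ constraints.

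## 4 THEORETICAL ANALYSIS

### 4.1 CONVERGENCE RATE OF DRANK-RF-A

**Theorem 1.** *Suppose the design is $\kappa$-regular and $96\kappa m\ln N\le k\le N/2$, where $N\ge2$. For every $\rho\in\mathcal P_N$, with probability at least $1-3/N$, Algorithm 1 returns a score with*
$$\mathcal R(\hat f)\le\frac{216\,m\ln N}{N\max\{n,k\}} .$$

**Remark 1.** *The denominator is of the order of the number of pairs examined. A nearly correct score errs only on pairs whose true scores are very close. Such pairs rarely share an example, so each of them provides a nearly independent test.*

### 4.2 LOWER BOUND FOR ALL PROTOCOLS

**Theorem 2.** *Let $F_0,\dots,F_d$ be functions on $\mathcal X$, let $\alpha,r_0>0$ and $A\ge1$, and put $F_{\mathbf t}=F_0+\sum_{l=1}^dt_lF_l$. Suppose that for all $\mathbf t,\mathbf t'\in[-r_0,r_0]^d$:*

*(i) $F_{\mathbf t}$ is an increasing affine function of $f_{\mathbf g}$ for some $\mathbf g\in G$;*

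*(ii) $\sum_{l=1}^d|F_l(\mathbf x)|\le1$ almost surely, and $F_{\mathbf t}(\mathbf x)$ has a density on $[0,1]$ bounded by $A$;*

*(iii) $\operatorname{dis}(F_{\mathbf t'},F_{\mathbf t})\ge\alpha\|\mathbf t-\mathbf t'\|_1/d$.*

*There are $c>0$ and $N_0$, depending only on $\alpha$ and $A$, with the following property. If $N\ge\max\{N_0,d,1/r_0\}$, then for every $B$-bit protocol there is $\rho\in\mathcal P_N$ under which, with probability at least $1/20$,*
$$\mathcal R(\hat f)\ge\frac{c\,d}{N\min\{N,\ n+B+\sqrt{dN}\}\log^2N}.$$

**Remark 2.** *The proof draws a link that is irregular at every scale down to the resolution of the labels. Most of the information about $\mathbf t$ then lies in pairs with unusually close scores. A protocol learns little from such a pair unless one processor holds both examples or many bits are spent on finding it.*

### 4.3 MINIMAX RATE WITH RANDOM FOURIER FEATURES

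**Theorem 3.** *The following hold for almost every draw of the features. Write $S=\min\{N,n+B\}$.*

*(a) Let $q\ge2$. Consider any design in which $\rho_{\mathcal X}$ has a density bounded above and away from zero on $\mathcal X$, and $G$ is a nonempty open subset of the unit sphere. There are $c,C,N_0>0$, depending on the features and the design, such that for $N\ge N_0$ and $B\ge Cp\log^2N$,*
$$\frac{c}{NS\log^2N}\le\varepsilon^*(B)\le\frac{C\log^2N}{NS}.$$

*(b) Let $q\ge1$. There are a design and a number $N_0$, both depending on the features, such that for $N\ge N_0$ and $B\ge C(pm+m^3)\log^2N$,*
$$\frac{c\,m}{NS\log^2N}\le\varepsilon^*(B)\le\frac{C\,m\log^2N}{NS}.$$
*Here $c>0$ is absolute and $C$ depends only on $q$.*

*The lower bounds need only $B\ge p$ in (a) and $B\ge pm$ in (b).*

**Remark 3.** *In (a), one may take for $G$ a small neighborhood of any $\mathbf g$ whose score has no critical point in $\mathcal X$. Indeed, finitely many boxes then cover $\mathcal X$, on each of which one partial derivative stays away from zero, and Fubini's theorem bounds the score density.*

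**Remark 4.** *Ignoring logarithms, the error in (b) stays at $pm/N^2$ while $B\le n$. It then falls like $m/(NB)$ and reaches $m/N^2$ at $B\approx N$. With $\mathcal O(\log N)$-bit numbers, DRank-RF-C has $B=\tilde{\mathcal O}(pmM)$. No method with its message sizes can therefore improve the order of the worst-case misranking error below $pm/N^2$ before about $n/(pm)$ rounds. If $p$ grows as a power of $N$, reaching the pooled rate takes $\tilde\Omega(n/m)$ rounds. By then a processor has sent about as many numbers as it has examples.*

## 5 COMPARED WITH THE RELATED WORKS

Chen et al. (2021), Guo et al. (2023) and the DRank-RF paper study the square loss under source conditions. Our theorems concern the misranking error with an unknown link, so they neither use nor contradict those bounds. They limit what the same communication budgets can achieve for the criterion that DRank-RF reports. Table 1 summarizes the comparison.

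Table 1: Total bits sent and worst-case misranking error for the design of Theorem 3(b). Constants and logarithms are omitted.

| Algorithms | Bits | Error |
|---|---|---|
| DRank-RF | $pm$ | at least $m/(N\min\{N,n+pm\})$ |
| DRank-RF-C | $pmM$ | at least $m/(N\min\{N,n+pmM\})$ |
| Any protocol | $B\ge pm$ | at least $m/(N\min\{N,n+B\})$ |
| **DRank-RF-A** | $B\ge pm+m^3$ | at most $m/(N\min\{N,n+B\})$ |

The closest earlier study of the cost of missing pairs is Vogel et al. (2019). They show that using only local pairs multiplies the degenerate part of the variance of a U-statistic by $p$, and that repartitioning reduces this loss. Their results concern particular estimators. Gopalan et al. (2025) study the communication needed to estimate a pairwise expectation when two parties hold arbitrary distributions. For pooled data, Clémençon et al. (2008) obtain ranking rates up to $1/N$ under low-noise conditions, and rank-based estimation with an unknown link goes back to Han (1987). We know of no earlier matching bounds in sample size and bits for the misranking error with i.i.d. data.

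Several ingredients are borrowed. Anchors parallel the bipartite collision tester of Diakonikolas et al. (2019), whose communication lower bounds are for one-pass protocols. Dinur (2020) bounds collision detection in streams by a reduction from set disjointness. The cancellation in our Lemma 3 adapts the small-advantage arguments for disjointness of Braverman & Moitra (2013) and Göös & Watson (2016). The final integration by parts is an $L^1$ form of the van Trees argument (Gill & Levit, 1995). The new step is the random link and the decomposition of its likelihood gradient in Lemma 5, which make these tools apply to a fixed, known input distribution. The upper bound combines sample compression (Littlestone & Warmuth, 1986) with an inequality in the style of Janson (1990).

## 6 CONCLUSIONS

For noiseless, rarely tied labels and the designs of Theorem 3, pairs split between processors are worth a factor $p$ in misranking error. Recovering this factor takes communication linear in the sample size, up to logarithms, regardless of the number of rounds. We have not determined the exact logarithmic factors, the rate with noisy labels, or the rate when each recipient of a broadcast is charged separately. The lower bound remains valid under that last cost model.

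## REFERENCES

Anonymous. Distributed least square ranking with random features. Manuscript.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

H. Chen, Y. Wang, Y. Wang, and F. Zheng. Distributed ranking with communications: Approximation analysis and applications. *AAAI*, 2021.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

I. Diakonikolas, T. Gouleakis, D. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

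I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

M. Göös and T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 2016.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

Z.-C. Guo, T. Hu, and L. Shi. Distributed spectral pairwise ranking algorithms. *Inverse Problems*, 2023.

A. Han. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 1987.

R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*, 2000.

S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.

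S.-B. Lin, D. Wang, and D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 2020.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

R. Vogel, A. Bellet, S. Clémençon, O. Jelassi, and G. Papa. Trade-offs in large-scale distributed tuplewise estimation and learning. *ECML PKDD*, 2019.

Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

## A PRELIMINARY DEFINITIONS

Write $Z_i=(\mathbf x_i,y_i)$ for the examples and $\Pi$ for the transcript. An unmarked norm is Euclidean.

If $y$ is a nondecreasing function of a score $f^*$ with a density, then
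$$\mathcal R(f)\le\operatorname{dis}(f,f^*)\le\mathcal R(f)+\Pr[y=y'] . \tag{3}$$
If two scores $f_1,f_2$ with densities order a pair differently, every $f$ errs against at least one of them. Hence
$$\operatorname{dis}(f_1,f_2)\le\operatorname{dis}(f,f_1)+\operatorname{dis}(f,f_2). \tag{4}$$
A pair on which $f$ errs against $f^*$ has true score gap at most $2\|f-f^*\|_{L^\infty(\rho_{\mathcal X})}$. So if the density of $f^*$ is at most $A$,
$$\operatorname{dis}_\infty(f,f^*)\le4A\|f-f^*\|_{L^\infty(\rho_{\mathcal X})} . \tag{5}$$

## B PROOF OF THEOREM 1

### B.1 BOUND TERMS

For a feasible set $I$ of constraints (1), let $\mathbf g(I)$ be its unique minimum-norm solution. By the KKT conditions and Carathéodory's theorem for cones, $I$ has a subset of at most $m$ constraints with the same solution. We call such a subset a *basis*.

**Lemma 1** (after Clarkson, 1995). *If the set $\mathcal C$ of all owned constraints is feasible, Algorithm 1 outputs $f_{\mathbf g(\mathcal C)}$ with probability at least $1-1/N$.*

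*Proof.* Put $s=6m^2$. Among $s+1$ independent weighted draws, a draw outside a fixed basis is satisfied by the solution of the other $s$. By symmetry, the expected fraction of weight violated in a round is at most $m/(s+1)$. By Markov's inequality, each round ends in termination or a doubling with conditional probability at least $1/2$.

Fix a basis $I$ of $\mathcal C$. A sampled solution has norm at most $\|\mathbf g(\mathcal C)\|=\|\mathbf g(I)\|$, so it equals $\mathbf g(\mathcal C)$ if it satisfies $I$. Every doubling therefore affects a member of $I$. After $T$ doublings,
$$2^{T/m}\le N^2e^{T/(3m)},$$
which gives $T\le6m\ln N$. By Chernoff's bound, $M$ fair coin tosses give at least $12m\ln N$ successes, except with probability $e^{-3m\ln N}\le1/N$. $\square$

**Lemma 2.** *Let $E$ be a symmetric set of pairs with $\rho^{\otimes2}(E)=R>0$. Suppose that $\rho\{z':(z,z')\in E\}\le R/\eta$ for almost every $z$, where $0<\eta\le1$. Two independent samples of sizes $k\le\ell$ are joined by no pair of $E$ with probability at most $\exp(-\frac k8\min\{\ell R,\eta\})$.*

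*Proof.* Let $U_i$ be the union of the neighborhoods of the first $i$ points of the smaller sample. Put $X_i=\rho(U_i\setminus U_{i-1})$ if $\rho(U_{i-1})\le\eta/2$, and $X_i=R/2$ otherwise. Then $0\le X_i\le R/\eta$, and the conditional mean of $X_i$ given the past is at least $R-(R/\eta)(\eta/2)=R/2$.

Let $v=\min\{\ell,\eta/R\}$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\frac v2\sum_iX_i\Big)\le e^{-kvR/8}.$$
Moreover,
$$\frac v2\sum_iX_i\le\frac\ell2\rho(U_k)+\frac{k\eta}4\mathbf 1\{\rho(U_k)>\eta/2\}\le\ell\rho(U_k).$$
The probability in question is $\mathbb E(1-\rho(U_k))^\ell\le\mathbb Ee^{-\ell\rho(U_k)}$, and the claim follows. $\square$

### B.2 PROOF OF THEOREM 1

*Proof.* Let $\mathbf g^*$ be the target. Except with probability $\binom N2 2A_G\gamma\le1/N$, all its sample scores differ by at least $\gamma$. On this event $2\mathbf g^*/\gamma$ satisfies every constraint (1), so $\|\mathbf g(\mathcal C)\|\le2/\gamma$. Undoing the rounding changes each margin of $\mathbf g(\mathcal C)$ by at most $1/2$. Thus $f_{\mathbf g(\mathcal C)}$ misranks no owned pair of the original data.

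Put $H=3m\ln N$, $\varepsilon=72H/(N\max\{n,k\})$ and $\eta=1/(2\kappa)$. Fix a set $I$ of at most $m$ index pairs, and condition on their examples. These determine $\mathbf g(I)$ when it exists, and the other examples remain i.i.d. Suppose that $R=\mathcal R(f_{\mathbf g(I)})>\varepsilon$. By regularity and (3), the misranked pairs have neighborhoods of mass at most $\kappa(R+N^{-2})\le R/\eta$. We bound the probability that none of the owned pairs is misranked.

If $k\ge n$, apply Lemma 2 to $\lceil k/2\rceil$ remaining anchors and the remaining non-anchors, of which there are at least $N/3\ge\lceil k/2\rceil$. Since $k\ge32\kappa H$, the probability is at most
$$\exp\Big(-\frac k{16}\min\{N\varepsilon/3,\eta\}\Big)\le e^{-H}.$$

If $n>k$, each processor retains two disjoint groups of $\lceil n/3\rceil$ examples. Apply Lemma 2 independently on all processors. Since $N\ge64\kappa H$, the probability is at most
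$$\exp\Big(-\frac N{24}\min\{n\varepsilon/3,\eta\}\Big)\le e^{-H}.$$

There are at most $N^{2m}$ sets $I$, and $N^{2m}e^{-H}\le1/N$. One of these sets is a basis of $\mathcal C$. A union bound with Lemma 1 and the gap event proves the theorem. $\square$

## C PROOF OF THEOREM 2

We bound the error under a prior on $\mathbf t$ and the link. We may therefore fix the protocol's random choices and assume that it is deterministic. Constants $C$ in this appendix depend only on $A$.

### C.1 BOUND TERMS

**Lemma 3.** *Let the examples be i.i.d. with any law $\mu$. Let $\xi(z,z')\in\mathbb R^d$ be symmetric, with $\int\|\xi(z,z')\|_1d\mu(z')\le\beta$ for almost every $z$. For $T=\sum_{i<j}\xi(Z_i,Z_j)$ and any deterministic $B$-bit protocol,*
$$\mathbb E\big\|\mathbb E[T\mid\Pi]-\mathbb ET\big\|_1\le\beta N\big(n+6B+\sqrt{dN}\big).$$

*Proof.* The pairs inside processors number at most $Nn/2$ and contribute at most $\beta Nn$.

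Let $h_i$ be the density of $Z_i$ given $\Pi$, relative to $\mu$. Squared Hellinger distance is at most relative entropy, and the $Z_i$ are independent. Therefore $J_i:=\mathbb E\int(\sqrt{h_i}-1)^2d\mu$ satisfies
$$\sum_iJ_i\le\sum_iI(Z_i;\Pi)\le I(D;\Pi)\le B. \tag{6}$$

The inputs that produce a given transcript form a product set across processors. So if $i$ and $j$ lie on different processors, their joint density given $\Pi$ is $h_i(z)h_j(z')$. Averaging over $\Pi$ gives $\mathbb Eh_i(z)=\mathbb Eh_j(z')=\mathbb E[h_i(z)h_j(z')]=1$ for almost every $(z,z')$. Hence
$$Q_{ij}(z,z')=(h_i(z)-1)(h_j(z')-1)$$
has mean zero, and $\mathbb E|Q_{ij}|$ is twice the mean of its negative part.

For $u\ge1\ge v\ge0$, put $x=\sqrt u-1$ and $y=1-\sqrt v$. Then $u-1=x^2+2x$ and $1-v\le\min\{1,2y\}$, so
$$(u-1)(1-v)\le x^2+4xy\le3(x^2+y^2).$$
It follows that
$$\mathbb E|Q_{ij}(z,z')|\le6\,\mathbb E\big(\sqrt{h_i(z)}-1\big)^2+6\,\mathbb E\big(\sqrt{h_j(z')}-1\big)^2. \tag{7}$$

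Let $\bar\xi(z)=\int\xi(z,z')d\mu(z')$. For a pair on different processors,
$$\mathbb E[\xi(Z_i,Z_j)\mid\Pi]-\mathbb E\xi=\iint\xi\,Q_{ij}\,d\mu\,d\mu+\int\bar\xi\,(h_i-1)d\mu+\int\bar\xi\,(h_j-1)d\mu .$$
By (7), the first term has expected $\ell_1$ norm at most $6\beta(J_i+J_j)$. By (6), these bounds sum to at most $6\beta NB$. The other terms sum to
$$(N-n)\,\mathbb E\Big[\sum_i(\bar\xi(Z_i)-\mathbb E\bar\xi)\,\Big|\,\Pi\Big].$$
Since $\|\bar\xi\|\le\beta$ and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, its expected $\ell_1$ norm is at most $\beta N\sqrt{dN}$. $\square$

We now construct the link. Let $P(u)$ be a Poisson process of rate one, and define
$$\tau_a=\inf\{u\ge0:u-P(u)\ge a\},\qquad Y(a)=P(\tau_a)=\tau_a-a .$$
These passage times are almost surely finite. The process $Y$ is integer-valued and nondecreasing, and by the strong Markov property its increments are stationary and independent. The ballot theorem (Takács, 1967) states that $\Pr[Y(a)=j]=\frac a{a+j}\Pr[P(a+j)=j]$ for $a>0$. This probability is
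$$\pi_a(j)=\frac{a(a+j)^{j-1}e^{-a-j}}{j!},\qquad j=0,1,\dots$$

**Lemma 4.** *For $a>0$, let $V=a(a+1)/(a+Y(a))$. Then $(\partial_a\ln\pi_a)(Y(a))=(1-V)/a$, and*
$$\mathbb EV=1,\qquad\mathbb E|1-V|\le2\min\{1,a\},\qquad\Pr[V>L]\le e^{-L/4}\quad(L\ge2).$$
*Also, $\Pr[Y(a)>3/v^2]\le2av$ for $0<v\le1$.*

*Proof.* Differentiation gives $\partial_a\ln\pi_a(j)=1/a-(a+1)/(a+j)$. This is bounded in $j$, locally uniformly in $a$. We may therefore differentiate $\sum_j\pi_a(j)=1$, which gives $\mathbb EV=1$. Since $0\le V\le a+1$, we have $\mathbb E|1-V|=2\mathbb E(V-1)_+\le2\min\{1,a\}$.

Let $\chi(v)=v-1+e^{-v}$ for $v>0$. The martingale $\exp\{v(u-P(u))-u\chi(v)\}$ is bounded up to time $\tau_a$, so optional stopping gives $\mathbb Ee^{-\chi(v)\tau_a}=e^{-av}$. As $\chi(v)\le v^2/2$, Markov's inequality yields $\Pr[\tau_a\le u]\le e^{-a^2/(2u)}$. Taking $u=a(a+1)/L$ proves the tail bound for $a\ge1$. For $a<1$ we have $V<2$.

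Finally, $\chi(v)\ge v^2/3$ for $v\le1$. Hence $(1-e^{-1})\Pr[\tau_a>3/v^2]\le1-e^{-av}\le av$. $\square$

Put $\Lambda=N^4$. Independently of the inputs, draw one copy of $Y$ and set
$$s_i=F_{\mathbf t}(\mathbf x_i),\qquad y_i=Y(\Lambda(1+s_i)).$$
The protocol is run on the labels $\min\{1,N^{-11}y_i\}$. Each processor can compute these locally, so we regard the protocol as acting on the integers $y_i$.

Let $\mathcal L_{\mathbf t}$ be the probability of the label vector given all inputs, averaged over $Y$. An interval of length $a$ contains a jump of $Y$ with probability $1-e^{-a}\le a$. Using the same $Y$ for two values of $\mathbf t$ therefore shows that $\mathcal L_{\mathbf t}$ is Lipschitz in $\mathbf t$.

For each $\mathbf t$, the $s_i$ are almost surely distinct. Ordering the examples by $s_i$, we then have
$$\mathcal L_{\mathbf t}=\pi_{\Lambda(1+s_{(1)})}(y_{(1)})\prod_{i<N}\pi_{\Lambda(s_{(i+1)}-s_{(i)})}(y_{(i+1)}-y_{(i)}).$$
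Write $\mathbf F=(F_1,\dots,F_d)$. For any pair $e=\{i,j\}$ with $s_i<s_j$, adjacent or not, put $\Delta_e=s_j-s_i$ and
$$V_e=\frac{\Lambda\Delta_e(\Lambda\Delta_e+1)}{\Lambda\Delta_e+y_j-y_i},\qquad\xi_e=\frac{1-V_e}{\Delta_e}\big(\mathbf F(\mathbf x_j)-\mathbf F(\mathbf x_i)\big).$$
The ordering is locally constant in $\mathbf t$. By Lemma 4, $\nabla_{\mathbf t}\mathcal L_{\mathbf t}=\mathcal L_{\mathbf t}\Sigma$, where
$$\Sigma=\xi_0+\sum_{e\text{ adjacent}}\xi_e. \tag{8}$$
Here $\xi_0$ comes from the first factor and satisfies $\mathbb E\|\xi_0\|_1\le2$. Given all inputs, Lemma 4 and (ii) yield
$$\mathbb E\xi_e=0,\qquad\mathbb E\|\xi_e\|^2\le C\Delta_e^{-2},\qquad\mathbb E\|\xi_e\|_1\le4\min\{\Delta_e^{-1},\Lambda\}. \tag{9}$$
Given the inputs, pairs whose score intervals have disjoint interiors have independent $\xi_e$.

**Lemma 5.** *Let $N\ge\max\{d,3\}$ and $S_d=\min\{N,n+B+\sqrt{dN}\}$. For every fixed $\mathbf t\in[-r_0,r_0]^d$,*
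$$\mathbb E\big\|\mathbb E[\Sigma\mid\Pi]\big\|_1\le\Gamma:=CNS_d\log^2N .$$

*Proof.* By (ii), the expected number of pairs with gap at most $u$ is at most $AN^2u$. The expected number of ordered $j$-tuples of distinct examples whose scores lie within $2u$ of the first is at most $N(4ANu)^{j-1}$. We split (8) by the size of the gap.

*Large gaps.* There are fewer than $N$ adjacent pairs with $\Delta_e>1/N$. Given the inputs, their terms are independent and centered. By (9), their sum has second moment at most $CN^3$, and hence expected $\ell_1$ norm at most $CN\sqrt{dN}$.

*Very small gaps.* Let $J=\lceil\log_2\Lambda\rceil$. By (9), the pairs with $\Delta_e\le2^{-J}/N$ contribute at most $4\Lambda\cdot AN^2/(N\Lambda)=4AN$.

*Intermediate gaps.* Fix $u=2^{-j}/N$ with $0\le j<J$. Let $T$ be the sum of $\xi_e$ over all pairs with $u/2<\Delta_e\le u$, and let $T'$ be the part of this sum over nonadjacent pairs. This scale contributes
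$$T-T'=-T'+\mathbb E[T\mid Y]+\big(T-\mathbb E[T\mid Y]\big).$$
We bound the three terms in turn.

In the expansion of $\mathbb E\|T'\|^2$, two pairs $e,e'$ contribute only if their intervals overlap, and then by at most $C/u^2$. Each contribution involves three or four distinct examples within distance $2u$ of one another. When $e=e'$, the third is an example between the endpoints, which exists because $e$ is nonadjacent. Each tuple arises a bounded number of times. Since $Nu\le1$,
$$\mathbb E\|T'\|^2\le Cu^{-2}(N^3u^2+N^4u^3)\le CN^3 .$$

Next, $\mathbb E\|\mathbb E[T\mid Y]\|^2$ equals $\binom N2^2$ times the expected inner product of the terms of two pairs formed from four independent inputs and the same $Y$. Only overlapping intervals contribute, and these occur with probability at most $(4Au)^3$. Hence
$$\mathbb E\|\mathbb E[T\mid Y]\|^2\le CN^4u\le CN^3 .$$
The first two terms thus have expected $\ell_1$ norm at most $CN\sqrt{dN}$.

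For the last term, put $L=4\ln N$. Lemma 4 gives $\mathbb E[V\mathbf 1\{V>L\}]\le(L+4)/N$. The pairs with $V_e>L$, including their centering, therefore contribute at most
$$2\cdot AN^2u\cdot\frac4u\cdot\frac{L+4}N\le CN\log N .$$
The remaining kernel $\xi_e\mathbf 1\{V_e\le L,\ u/2<\Delta_e\le u\}$ has $\ell_1$ norm at most $4L/u$. For a fixed first example, it vanishes outside a set of mass at most $2Au$. Given $Y$, the examples are i.i.d., so Lemma 3 applies with $\beta=8AL$. It bounds the expected norm of the conditional mean given $(\Pi,Y)$ by $CN(n+B+\sqrt{dN})\log N$. By Jensen's inequality, the same bound holds given $\Pi$ alone.

Alternatively, (9) gives $\mathbb E\|T\|_1\le8AN^2$. Since $\sqrt{dN}\le S_d$, each scale contributes at most $CNS_d\log N$. Summing over the $J=\mathcal O(\log N)$ scales proves the lemma. $\square$

### C.2 PROOF OF THEOREM 2

*Proof.* Enlarge the constant in Lemma 5 so that $\Gamma\ge NS_d$, and put $r=d/(6\Gamma)$. Since $S_d\ge d$, we have $r\le1/N\le r_0$. Draw $\mathbf t$ uniformly from $[-r,r]^d$.

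Let $\hat{\mathbf t}$ minimize $\operatorname{dis}(\hat f,F_{\mathbf t'})$ over $\mathbf t'$ in this cube. The objective is continuous by (5), and $\hat{\mathbf t}$ is a function of $\Pi$. By (4) and (iii),
$$\operatorname{dis}(\hat f,F_{\mathbf t})\ge\frac\alpha{2d}\|\hat{\mathbf t}-\mathbf t\|_1 . \tag{10}$$

For fixed data, integration by parts gives
$$\int_{-r}^rt_l\,\mathcal L_{\mathbf t}\,dt_l=\int_{-r}^r\frac{r^2-t_l^2}2\,\partial_l\mathcal L_{\mathbf t}\,dt_l .$$
Multiply by $\hat t_l$, sum over the labels, and integrate over the inputs and the other coordinates of $\mathbf t$. Fubini's theorem applies because $\mathbb E\|\Sigma\|_1\le4\Lambda N$. We obtain
$$\mathbb E[t_l\hat t_l]=\mathbb E\Big[\frac{r^2-t_l^2}2\,\hat t_l\,\Sigma_l\Big]\le\frac{r^3}2\,\mathbb E\big|\mathbb E[\Sigma_l\mid\Pi,\mathbf t]\big| .$$
Now $|t_l-\hat t_l|\ge t_l(t_l-\hat t_l)/r$ and $\mathbb Et_l^2=r^2/3$. By Lemma 5,
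$$\frac1d\,\mathbb E\|\hat{\mathbf t}-\mathbf t\|_1\ge\frac r3-\frac{r^2\Gamma}{2d}=\frac r4 .$$
The variable $\|\hat{\mathbf t}-\mathbf t\|_1/d$ is at most $2r$, so it exceeds $r/8$ with probability at least $1/16$. On that event, (10) gives $\operatorname{dis}(\hat f,F_{\mathbf t})\ge\alpha r/16$.

It remains to check that the link is admissible. Lemma 4 with $a=2N^4$ and $v=N^{-5}$ shows that all labels are at most $3N^{10}\le N^{11}$, except with probability $4/N$. Divide $[0,1]$ into $N^3$ equal intervals. Except with probability $N^3e^{-N}$, the link jumps inside each of them, and then every label has probability at most $2AN^{-3}$. For large $N$, these two events and (i) put the law of the rescaled example in $\mathcal P_N$.

On the intersection of the three events, (3) gives
$$\mathcal R(\hat f)\ge\frac{\alpha r}{16}-\frac{2A}{N^3}\ge\frac{\alpha r}{32}.$$
The last step holds for large $N$ because $r\ge1/(CN^2\log^2N)$. For $N\ge N_0$, the intersection has probability at least $1/20$. Averaging over the protocol's random choices and selecting one admissible $(\mathbf t,Y)$ proves the theorem. $\square$

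## D PROOF OF THEOREM 3

### D.1 PROPOSITIONS

**Proposition 1.** *For almost every draw of the features, each design in Theorem 3(a) is $\kappa$-regular for some finite $\kappa$ and satisfies (i)–(iii) with $d=1$.*

*Proof.* For orthonormal $\mathbf g,\mathbf v$, the determinant $\partial_1f_{\mathbf g}\,\partial_2f_{\mathbf v}-\partial_2f_{\mathbf g}\,\partial_1f_{\mathbf v}$ equals
$$\frac2m\sum_{i<j}(g_iv_j-g_jv_i)(\omega_{i1}\omega_{j2}-\omega_{i2}\omega_{j1})\sin(\boldsymbol\omega_i^T\mathbf x+b_i)\sin(\boldsymbol\omega_j^T\mathbf x+b_j).$$
Almost surely, all the frequency minors are nonzero and the vectors $\pm\boldsymbol\omega_i\pm\boldsymbol\omega_j$, $i<j$, are distinct. The products of sines are then linearly independent on every open set. So, for every orthonormal pair, the map $\mathbf x\mapsto(f_{\mathbf g},f_{\mathbf v},x_3,\dots,x_q)$ has nonzero Jacobian at some interior point.

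By the inverse function theorem and the lower bound on the input density, the law of $(f_{\mathbf g},f_{\mathbf v})$ dominates $c_0$ times the uniform law on a disk, for some $c_0>0$. The disk and $c_0$ can be kept fixed for all nearby pairs. By compactness, one $c_0$ works for all orthonormal pairs.

The difference of two independent uniform points of a disk is rotation invariant. Hence, for $\mathbf g\in G$, $\vartheta\in[0,\pi]$ and $\mathbf g'=\cos\vartheta\,\mathbf g+\sin\vartheta\,\mathbf v$,
$$\operatorname{dis}(f_{\mathbf g'},f_{\mathbf g})\ge c_0^2\vartheta/\pi. \tag{11}$$
By (5), $\operatorname{dis}_\infty(f_{\mathbf g'},f_{\mathbf g})\le4\sqrt2A_G\vartheta$. Both quantities are invariant under positive scaling of the score, and both equal 1 for the zero score. This proves regularity.

Fix $\mathbf g\in G$ and a unit vector $\mathbf v\perp\mathbf g$. Take $F_0=\frac12+f_{\mathbf g}/(4\sqrt2)$ and $F_1=f_{\mathbf v}/(4\sqrt2)$. Since $G$ is open, (i) and (ii) hold for some $r_0\le1$ and some $A$. The angle between $\mathbf g+t\mathbf v$ and $\mathbf g+t'\mathbf v$ is $|\arctan t-\arctan t'|\ge|t-t'|/2$, so (11) gives (iii). $\square$

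**Proposition 2.** *For almost every draw of the features, there is a $200m$-regular design that satisfies (i)–(iii) with $d=m-1$, $A=4$, $\alpha=3/32$ and $r_0=1/16$.*

*Proof.* **Construction.** Fix distinct interior points $\mathbf z_0,\dots,\mathbf z_d$. For each $i$, consider the $m$ functionals $f\mapsto f(\mathbf z_l)-f(\mathbf z_0)$, $1\le l\le d$, and $f\mapsto\partial_1f(\mathbf z_i)$.

A nontrivial linear combination of them, applied to $\cos(\boldsymbol\omega^T\mathbf x+b)$, is the real part of $e^{\mathrm ib}$ times a nonzero exponential polynomial in $\boldsymbol\omega$. It is therefore nonzero for almost every $(\boldsymbol\omega,b)$. So the vector of these functionals evaluated at one feature almost surely avoids any fixed hyperplane. By induction over the features, the functionals almost surely form a basis of the dual of $\mathcal H_m$, for every $i$.

Let $h_0,\dots,h_d$ be the dual basis for $i=0$, with $h_0$ dual to the derivative. Then $h_0$ takes the same value at all the $\mathbf z_i$. Moreover $\partial_1h_0(\mathbf z_i)\ne0$ for every $i$, since otherwise a basis of functionals would vanish on $h_0$.

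For small $\zeta>0$ and $u\in[0,1]$, define $\mathbf x_i(u)$ near $\mathbf z_i$, on the line through it in the first coordinate direction, by
$$h_0(\mathbf x_i(u))=h_0(\mathbf z_0)+\zeta u .$$
Put $\varphi_0=(h_0-h_0(\mathbf z_0))/\zeta$ and $\varphi_l=h_l-h_l(\mathbf z_0)$ for $l\ge1$. Then
$$\varphi_0(\mathbf x_i(u))=u,\qquad\varphi_l(\mathbf x_i(u))=\mathbf 1\{l=i\}+e_{li}(u),$$
where $e_{li}\to0$ in $C^1[0,1]$ as $\zeta\to0$. Choose $\zeta$ so that $\sum_l(|e_{li}|+|e'_{li}|)\le1/(8d)$ for all $i$ and $u$.

Let $\rho_{\mathcal X}$ be the law of $\mathbf x_i(u)$ with $u$ uniform and $i$ independent of $u$, where $i=0$ has probability $1/2$ and each other index has probability $1/(2d)$. Write $\varphi_{\mathbf t}=\varphi_0+\sum_lt_l\varphi_l$. Let $G$ consist of the normalized coefficient vectors of the $\varphi_{\mathbf t}$ with $\|\mathbf t\|_\infty\le1/16$, ignoring additive constants.

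**Conditions (i)–(iii).** Let $\|\mathbf t\|_\infty,\|\mathbf t'\|_\infty\le1/8$. On each segment, $\varphi_{\mathbf t}$ has slope in $[1/2,2]$ and values in $[-1/2,3/2]$. Its density is thus at most 2, and $F_0=(\varphi_0+\frac12)/2$, $F_l=\varphi_l/2$ satisfy (i) and (ii).

Fix $i\ge1$ and $u'\in[1/4,3/4]$. The function $u\mapsto\varphi_{\mathbf t}(\mathbf x_0(u))-\varphi_{\mathbf t}(\mathbf x_i(u'))$ differs from $u-u'$ by less than $1/4$, so it has a unique zero in $[0,1]$. Replacing $\mathbf t$ by $\mathbf t'$ changes its value everywhere by at least $|t_i-t_i'|-\|\mathbf t-\mathbf t'\|_\infty/(4d)$. The zero therefore moves by at least half that amount, and the two scores disagree for $u$ between the zeros. Integrating over $u'$ and summing over $i$,
$$\operatorname{dis}(\varphi_{\mathbf t'},\varphi_{\mathbf t})\ge\frac1{8d}\Big(\|\mathbf t-\mathbf t'\|_1-\frac14\|\mathbf t-\mathbf t'\|_\infty\Big)\ge\frac3{32d}\|\mathbf t-\mathbf t'\|_1. \tag{12}$$
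This gives (iii).

**Regularity.** Let $\|\mathbf t\|_\infty\le1/16$. Consider the cone of nonnegative multiples of the $\varphi_{\mathbf t'}$ with $\|\mathbf t'\|_\infty\le1/8$. For its nonzero members, (5) and (12) give
$$\operatorname{dis}_\infty(\varphi_{\mathbf t'},\varphi_{\mathbf t})\le12\|\mathbf t-\mathbf t'\|_\infty\le128d\operatorname{dis}(\varphi_{\mathbf t'},\varphi_{\mathbf t}).$$
The zero score errs on all pairs. If $f$ lies outside the cone, the segment from $\varphi_{\mathbf t}$ to $f$ meets the boundary of the cone, either at zero or at a positive multiple of some $\varphi_{\mathbf t'}$ with $\|\mathbf t'\|_\infty=1/8$. Whenever this convex combination errs against $\varphi_{\mathbf t}$, so does $f$. By (12), $\operatorname{dis}(f,\varphi_{\mathbf t})\ge3/(512d)$. Since $\operatorname{dis}_\infty\le1$, the design is $200m$-regular. $\square$

### D.2 PROOF OF THEOREM 3

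*Proof.* For the lower bounds, apply Theorem 2 with Proposition 1 in case (a) and Proposition 2 in case (b). If $B\ge dp$, then $\sqrt{dN}=\sqrt{n\cdot dp}\le n+B$, so the minimum in Theorem 2 is at most $2S$. In case (b), $d\ge m/2$.

For the upper bounds, run Algorithm 1 with $k=\min\{\lfloor N/2\rfloor,\lfloor B/(2w)\rfloor\}$. In case (a), $m$ and $\kappa$ are constants of the design. In case (b), $\kappa=200m$. For $C$ and $N_0$ large enough, the assumed bound on $B$ ensures both that (2) is at most $B$ and that $k\ge96\kappa m\ln N$. Finally, $\max\{n,k\}\ge S/(8w)$ and $w=\mathcal O(q\log N)$. Theorem 1 now gives the stated bounds, with failure probability $3/N\le0.01$. $\square$
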